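\documentclass[11pt]{amsart}
\usepackage{amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\RR{\mathbb{R}}
\def\FF{\mathbb{F}}
\def\A{\mathcal{A}}
\def\aaa{{\bf a}}
\def\cc{{\bf c}}
\def\ee{{\bf e}}
\def\uu{{\bf u}}
\def\vv{{\bf v}}
\def\ww{{\bf w}}
\def\xx{{\bf x}}
\def\yy{{\bf y}}
\def\zz{{\bf z}}
\def\scr{\textup{SCR}}
\def\Frac{\textup{FRAC}}
\def\stab{\textup{STAB}}

\title[Small Chv\'atal rank of graphs]{Sharp Bounds for the Small Chv\'atal Rank of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
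The small Chv\'atal rank (SCR) counts the rounds of Hilbert basis computations needed to produce the facet normals of an integer hull. Bogart, Raymond and Thomas asked whether the fractional stable set polytope of an $n$-vertex graph has SCR at most $n$, and suggested an inclusion that would bound SCR by the Lov\'asz--Schrijver $N$-rank. We construct graphs that become bipartite after deleting two vertices, and so have $N$-rank at most two, whose SCR is of order $n/\log n$. More generally, if $k\geq 2$ and $k2^k\leq n$, the largest SCR of a graph that becomes bipartite after deleting $k$ vertices is of order $kn/\log n$. Over all graphs the largest SCR is $(1/2+o(1))n$. Thus the suggested inclusion fails, but the answer to the question is yes for all large $n$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The stable set polytope is a standard test case for methods that compute integer hulls. For a graph $G=(V,E)$ without isolated vertices, one starts from
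$$\Frac(G):=\{\xx\in\RR^V \,:\, x_i\geq 0\ \ (i\in V),\ \ x_i+x_j\leq 1\ \ (ij\in E)\}$$
and counts the rounds needed to reach its integer hull $\stab(G)$. Bogart, Raymond and Thomas \cite{BRT} introduced a procedure, {\em iterated basis normalization} (IBN), that computes only the normals of the inequalities. The number of rounds it needs is the {\em small Chv\'atal rank}, which we write as $\scr(G)$. They found that many known facet normals of $\stab(G)$ appear within two rounds, and they also gave graphs with $n$ vertices for which SCR is at least of order $\sqrt{n/\log n}$. Since SCR is at most Chv\'atal rank, it is $O(n^2\log n)$ by \cite{ES} and $O(n^2)$ by a recent theorem of Del Pia \cite{DP}. The Chv\'atal rank of a polytope in the unit cube can be quadratic \cite{RS}.

The paper \cite{BRT} closes by asking whether $\scr(G)\leq n$, and proposes a way to prove it. Let $S_G^{(k)}$ be the tightest relaxation of $\stab(G)$ whose normals are available after $k$ rounds of IBN, and let $N$ be the lift-and-project operator of Lov\'asz and Schrijver \cite{LS}. The inclusion
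\begin{equation}\label{eq:pattern}
S_G^{(k)}\subseteq N^k(\Frac(G))
\end{equation}
holds for $k=0$ and $k=1$. If it held for all $k$, then SCR would be at most the $N$-rank, which is at most $n$. In this paper we show that (\ref{eq:pattern}) fails for every $k\geq 2$, and we determine the worst case of SCR asymptotically. Section~\ref{sec:defs} recalls the definitions. Logarithms are to base two.

In Section~\ref{sec:two} we construct graphs that become bipartite when two vertices are deleted and have a facet coefficient $2^{n/4}-1$. Their $N$-rank is at most two, while their SCR, and hence their Chv\'atal rank, is at least $(1/4-o(1))n/\log n$. A graph with $44$ vertices violates (\ref{eq:pattern}) for $k=2$. The valid inequalities of $N^k(\Frac(G))$ were characterized by Au and Tun\c{c}el \cite{AT09}, but we know of no earlier examples with unbounded facet coefficients at bounded $N$-rank. Facets of bounded {\em defect} also have bounded $N$-rank \cite{LS}, and for these Lipt\'ak and Lov\'asz proved a finite basis theorem \cite{LL}. For a separation in the opposite direction, by facets of logarithmic Chv\'atal rank and linear lift-and-project rank, see \cite{AT23}.

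In Section~\ref{sec:lower} we consider graphs that become bipartite when $k$ vertices are deleted. If $k2^k\leq n$, we show that their largest facet coefficient is $2^{kn/2+O(n)}$, where the error term may have either sign. The construction uses the matrices of Alon and Vu \cite{AV}, which were applied to facets of $0/1$ polytopes by Ziegler \cite{Zie} and to SCR in the unit cube in \cite{BRT}.

Section~\ref{sec:upper} proves that the size of the coefficients is essentially the only obstacle for IBN. If $M$ is the largest entry of a primitive facet normal of $\stab(G)$, then
$$\frac{\log M}{\log n}\ \leq\ \scr(G)\ \leq\ (1+o(1))\frac{\log M}{\log n}+O\Big(\frac{n}{\log^2 n}\Big).$$
The first inequality is from \cite{BRT}. The main step toward the second is that on any large graph that supports a facet, other than a circuit, twelve rounds of IBN produce all edges of the complete graph.

Section~\ref{sec:worst} combines these results. When $k\geq2$ and $k2^k\leq n$, the worst SCR of a graph $k$ vertices away from bipartite is $\Theta(kn/\log n)$. The worst SCR of any graph is $(1/2+o(1))n$, so $\scr(G)\leq n$ for all sufficiently large $n$. We do not settle this inequality for small $n$.

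\section{Main Definitions}\label{sec:defs}

All graphs are simple, and a graph whose SCR is considered has no isolated vertices. A {\em circuit} is a closed walk with distinct vertices. For $U\subseteq V$ we write $\ee(U):=\sum_{i\in U}\ee_i$ and $\ww(U):=\sum_{i\in U}w_i$. The {\em Hilbert basis} of a pointed rational cone consists of its nonzero integer points that are not sums of two such points.

\begin{definition}\cite{BRT}
Let $\A_G^{(0)}:=\{\ee_i+\ee_j : ij\in E\}\cup\{-\ee_i : i\in V\}$. For $k\geq1$, let $\A_G^{(k)}$ be the union of the Hilbert bases of all cones spanned by $|V|$ linearly independent vectors of $\A_G^{(k-1)}$. The $k$-th {\em small Chv\'atal closure} is
$$S_G^{(k)}:=\{\xx \,:\, \aaa\cdot\xx\leq \max\{\aaa\cdot\yy : \yy\in\stab(G)\}\ \text{ for all } \aaa\in\A_G^{(k)}\},$$
and $\scr(G)$ is the least $k$ with $S_G^{(k)}=\stab(G)$.
\end{definition}

The sets $\A_G^{(k)}$ increase with $k$ and consist of primitive vectors. Hence $\scr(G)$ is the first round that contains all primitive facet normals of $\stab(G)$. It is at most the Chv\'atal rank of $\Frac(G)$, and so it is finite \cite[Proposition 2.6]{BRT}.

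Any linearly independent subset of $\A_G^{(k)}$ can be completed to a basis with vectors $-\ee_i$, so the Hilbert basis of its cone lies in $\A_G^{(k+1)}$. Enlarging the input can only enlarge every round. In particular, if $H$ is a subgraph of $G$, then $\A_H^{(k)}\subseteq\A_G^{(k)}$ after extending vectors by zeros.

\begin{definition}
Let $M(G)$ be the largest $\infty$-norm of a primitive facet normal of $\stab(G)$. Let $\tau(G)$ be the least number of vertices whose deletion makes $G$ bipartite. We write $M(n,k)$ and $s(n,k)$ for the maxima of $M(G)$ and $\scr(G)$ over all graphs with at most $n$ vertices and $\tau(G)\leq k$. We write $s(n)$ for the maximum of $\scr(G)$ with no condition on $\tau(G)$.
\end{definition}

\begin{observation}\label{obs:norm}\cite[Observation 5.9]{BRT}
If $G$ has at most $n$ vertices, a round of IBN multiplies the largest entry by at most $n$. Therefore $\scr(G)\geq \log M(G)/\log n$.
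\end{observation}

The {\em $N$-rank} of $G$ is the least $k$ with $N^k(\Frac(G))=\stab(G)$. We need only the following standard fact about it.

\begin{observation}\label{obs:N}\cite{LS}
The $N$-rank of $G$ is at most $\tau(G)$. Indeed, for any set $T$ of $k$ vertices, $N^k(\Frac(G))$ lies in the convex hull of the faces of $\Frac(G)$ obtained by fixing the coordinates in $T$ to $0$ or $1$ (see also \cite{BCC}). These faces are integral when $G-T$ is bipartite.
\end{observation}

Since $N(\Frac(G))$ is the first Chv\'atal closure of $\Frac(G)$ (see \cite{LS} and \cite[Section 5]{BRT}), it follows that $s(n,1)\leq 1$.

\section{Graphs of $N$-rank two}\label{sec:two}

We first show that deleting a second vertex changes the picture completely.

\begin{theorem}\label{thm:two}
For every $t\geq1$ there is a graph $G_t$ with $4t+4$ vertices such that $\tau(G_t)\leq2$ and $M(G_t)\geq 2^{t+1}-1$.
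\end{theorem}

Let $B$ be a bipartite graph with color classes $L,R$ and positive vertex weights $\ww$. A {\em piece} is a nonempty vertex set $P$ that induces a complete bipartite graph and satisfies $\ww(P\cap L)=\ww(P\cap R)$. Its {\em signed vector} is $\ee(P\cap L)-\ee(P\cap R)$. A sequence of disjoint pieces is {\em layered} if every edge of $B$ that joins two of them has its $L$-end in the later one.

\begin{lemma}\label{lem:pieces}
Let $U$ be the union of a layered sequence $P_1,\ldots,P_m$. The maximum weight of a stable set in $B[U]$ is $\ww(U)/2$, and the signed vector of each $P_i$ is the difference of the characteristic vectors of two stable sets of this weight.
\end{lemma}

\begin{proof}
A stable set meets at most one side of each piece, so its weight is at most $\ww(U)/2$. For $0\leq i\leq m$, take the $L$-sides of $P_1,\ldots,P_i$ and the $R$-sides of the remaining pieces. This set is stable because the sequence is layered, and it has weight $\ww(U)/2$. The sets for $i$ and $i-1$ differ by the signed vector of $P_i$.
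\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $B$ have color classes
$$L=\{a_0,\ldots,a_t,d_1,\ldots,d_t\},\qquad R=\{b_1,\ldots,b_t,c_1,\ldots,c_{t+1}\}.$$
Its edges are those of the $4$-circuits $a_ib_id_ic_i$ for $1\leq i\leq t$, together with $a_ic_{i+1}$ for $0\leq i\leq t$. Give $a_i$ weight $2^i$, and give $b_i,c_i,d_i$ weight $2^{i-1}$. The following three sequences of pieces are layered:
\begin{enumerate}
\item $\{a_0,c_1\},\{b_1,d_1\},\{a_1,c_2\},\ldots,\{b_t,d_t\},\{a_t,c_{t+1}\}$;
\item $\{a_t,b_t,c_t\},\{a_{t-1},b_{t-1},c_{t-1}\},\ldots,\{a_1,b_1,c_1\}$;
\item $\{c_1,d_1\},\ldots,\{c_t,d_t\}$.
\end{enumerate}
The edges between pieces are $a_ib_i$, $a_ic_i$ and $d_ic_i$ in (1), and $a_ic_{i+1}$ in (2). There are none in (3). Let $U_1=V(B)$, $U_2$ and $U_3$ be the three unions. By Lemma~\ref{lem:pieces}, their heaviest stable sets have weights $3\cdot2^t-2$, $2^{t+1}-2$ and $2^t-1$.

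Form $G_t$ by adding two adjacent vertices $p$ and $q$, joining $p$ to $V(B)\setminus U_2$ and $q$ to $V(B)\setminus U_3$. Then $\tau(G_t)\leq2$. The inequality
\begin{equation}\label{eq:facet}
\sum_{u\in V(B)}w_ux_u+2^tx_p+(2^{t+1}-1)x_q\ \leq\ 3\cdot 2^t-2
\end{equation}
is valid for $\stab(G_t)$. Equality holds at the heaviest stable sets of $B$, at those of $B[U_2]$ together with $p$, and at those of $B[U_3]$ together with $q$. So the signed vectors of all the pieces above are parallel to the face defined by (\ref{eq:facet}).

A vector $\yy\in\RR^{V(B)}$ orthogonal to these signed vectors satisfies
$$y_{c_{i+1}}=y_{a_i}\ \ (0\leq i\leq t),\qquad y_{b_i}=y_{d_i}=y_{c_i},\quad y_{a_i}=y_{b_i}+y_{c_i}\ \ (1\leq i\leq t),$$
and is therefore a multiple of $\ww$. Hence the signed vectors span a space of dimension $4t+1$. The coordinates $x_p$ and $x_q$ add two more dimensions to the face, so (\ref{eq:facet}) defines a facet. Its normal is primitive since $w_{a_0}=1$.
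\end{proof}

\begin{corollary}\label{cor:two}
We have $N^2(\Frac(G_t))=\stab(G_t)$, while the SCR and the Chv\'atal rank of $\Frac(G_t)$ are at least $t/\log(4t+4)$. For each $k\geq2$, the inclusion (\ref{eq:pattern}) fails for $G_t$ when $t$ is large. For $k=2$ it fails for $G_{10}$, which has $44$ vertices.
\end{corollary}

\begin{proof}
Apply Observations~\ref{obs:norm} and \ref{obs:N}. For $k\geq 2$, the inclusion (\ref{eq:pattern}) for $G_t$ says that $\scr(G_t)\leq k$. Finally, $2^{11}-1>44^2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The two extra vertices of $G_t$ act as a switch that selects one of three induced subgraphs of $B$. With $k$ extra vertices one can select among $2^k$ subgraphs, and this determines how large the coefficients can be.

\begin{theorem}\label{thm:coeff}
There is an absolute constant $c$ such that, if $k\geq 1$ and $k2^k\leq n$, then
$$\frac{kn}{2}-cn\ \leq\ \log M(n,k)\ \leq\ \frac{kn}{2}+\frac n2 .$$
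\end{theorem}

It will be enough to construct a suitable face rather than a facet.

\begin{lemma}\label{lem:face}
Let $F$ be the face of $\stab(G)$ on which $\cc\cdot\xx$ is maximal. Let $X\subseteq V$, and suppose that $\cc|_X$ is a nonzero multiple of a primitive vector $\zz\in\ZZ^X$. If every vector in $\RR^X$ orthogonal to $\zz$, extended by zeros, is parallel to $F$, then $M(G)\geq\|\zz\|_\infty$.
\end{lemma}

\begin{proof}
The vector $\cc$ is a nonnegative combination of the primitive normals of the facets containing $F$. Each of these normals restricts on $X$ to a multiple of $\zz$. The multiples are integers since $\zz$ is primitive, and they are not all zero.
\end{proof}

The next lemma builds the switch. Like the construction in \cite{FMPTW}, it encodes consistent truth assignments as the stable sets on a face.

\begin{lemma}\label{lem:switch}
Let $B$ be a bipartite graph with positive weights $\ww$ and no isolated vertices. Let $k\geq 1$, and let $U_1,\ldots,U_h\subseteq V(B)$ with $1\leq h\leq 2^k$. There are a graph $G\supseteq B$ with $|V(B)|+2h+3k$ vertices and $\tau(G)\leq k$, weights $\cc$ extending $\ww$, and sets $T_1,\ldots,T_h\subseteq V(G)\setminus V(B)$ with the following property. For every heaviest stable set $S$ of $B[U_j]$, the set $S\cup T_j$ is a heaviest stable set of $G$.
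\end{lemma}

\begin{proof}
Choose distinct sets $J_1,\ldots,J_h\subseteq\{1,\ldots,k\}$. For $1\leq i\leq k$ add a path $l_is_ir_i$ on three new vertices. For $1\leq j\leq h$ add two vertices $f_j$ and $g_j$. Join
\begin{itemize}
\item $f_j$ to $R\setminus U_j$, to $r_i$ for $i\in J_j$, and to $s_i$ for $i\notin J_j$;
\item $g_j$ to $L\setminus U_j$, to $l_i$ for $i\in J_j$, and to $s_i$ for $i\notin J_j$.
\end{itemize}
Deleting the $s_i$ leaves a bipartite graph, in which $l_i$ and $f_j$ are added to $L$, and $r_i$ and $g_j$ are added to $R$.

Let $W_j$ be the largest weight of a stable set in $B[U_j]$, and choose $W>2\ww(V(B))$. Give $f_j$ and $g_j$ weight $(W-W_j)/2$. Choose $\Omega$ larger than the total weight assigned so far. Give $s_i$ weight $2\Omega$, and give $l_i$ and $r_i$ weight $\Omega$.

For each $i$, a heaviest stable set contains either $s_i$ or both $l_i$ and $r_i$. Let $J$ be the set of those $i$ for which it contains $s_i$. It can contain $f_j$ or $g_j$ only if $J=J_j$. If it contains both, then its part in $B$ lies in $U_j$, and its weight is at most $2k\Omega+W$. Otherwise its weight is at most $2k\Omega+W/2+\ww(V(B))$, which is smaller. So the sets
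$$T_j:=\{f_j,g_j\}\cup\{s_i:i\in J_j\}\cup\{l_i,r_i:i\notin J_j\}$$
have the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coeff}]
We begin with the lower bound. By a theorem of Alon and Vu \cite{AV}, there is a constant $c_0$ such that for each $t$ some nonsingular $t\times t$ matrix $D$ with entries $0$ and $1$ has an entry of $D^{-1}$ of absolute value $\rho\geq t^{t/2}2^{-c_0t}$. Take $t=2^k-1$. Then $\log\rho\geq 2^k(k/2-c_1)$ for a constant $c_1>0$. We may assume that $k\geq\max\{4,2c_1\}$, since for smaller $k$ the claim holds by increasing $c$.

If the large entry is in column $b$ of $D^{-1}$, then the kernel of the matrix $(D\ \ \ee_b)$ is spanned by $(D^{-1}\ee_b,-1)$. Delete the columns at which this vector vanishes, and then delete any zero rows. We obtain a $0/1$ matrix $D'$ with at most $2^k-1$ rows and at most $2^k$ columns. Its kernel is spanned by a rational vector $\yy$ without zero entries, and there are distinct columns $\alpha,\omega$ with $|y_\omega|=\rho|y_\alpha|$.

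A {\em block} is the complete bipartite graph on the columns of $D'$ whose sides are given by the signs of $\yy$. Take $m:=\lfloor n/2^k\rfloor-3\geq1$ copies of the block, and give vertex $u$ of the $i$-th copy the weight $\rho^{i-1}|y_u|$. For $i<m$, join vertex $\omega$ of copy $i$ to vertex $\alpha$ of copy $i+1$ by an edge, called a {\em bridge}. The resulting graph $B$ is bipartite, and the two ends of each bridge have equal weight.

The support of a row of $D'$ is a piece in every block. For each row, consider the family of these $m$ pieces. Consider also the family of all bridges. Within each family, contracting the pieces leaves a disjoint union of paths, with no parallel edges. Every orientation of such a graph is acyclic, so each family can be ordered to form a layered sequence. A vector orthogonal to all the signed vectors is proportional to $\ww$ on each block, and the bridges make the factors of proportionality equal. Thus the signed vectors span the orthogonal complement of $\ww$ in $\RR^{V(B)}$.

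Apply Lemma~\ref{lem:switch} to the unions of these families, of which there are at most $2^k$. The resulting graph $G$ has $\tau(G)\leq k$ and at most $(m+2)2^k+3k\leq n$ vertices. By Lemma~\ref{lem:pieces}, the hypothesis of Lemma~\ref{lem:face} holds with $X=V(B)$. Two entries of $\ww$ have ratio $\rho^m$, so
$$\log M(G)\ \geq\ m\log\rho\ \geq\ (n-4\cdot2^k)(k/2-c_1)\ \geq\ kn/2-(c_1+2)n.$$

For the upper bound, let $G-T$ be bipartite with $|T|\leq k$, and let $F$ be a facet of $\stab(G)$. Divide the stable sets on $F$ into at most $2^k$ classes according to their intersection $J$ with $T$. The sets in one class, with $J$ removed, are the vertices of a face of the stable set polytope of a bipartite graph. The affine hull of such a face is given by equations of the forms $x_i=0$, $x_i=1$ and $x_i+x_j=1$. The linear space parallel to it therefore has a basis of $\{0,\pm1\}$-vectors with disjoint supports.

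Take these bases for all classes. Choose one representative from each class, and add the differences between one fixed representative and the others. Together these $\{0,\pm1\}$-vectors span the hyperplane parallel to $F$, and each coordinate is nonzero in fewer than $2^{k+1}$ of them. Use $|V|-1$ independent ones as the rows of a matrix. Its maximal minors, with signs, form an integer normal of $F$. By Hadamard's inequality applied to the columns, each minor has absolute value at most $2^{(k+1)n/2}$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

We now show that IBN produces facet normals almost as fast as Observation~\ref{obs:norm} allows.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for every graph $G$ with at most $n$ vertices and every integer $q\geq2$,
$$\scr(G)\ \leq\ \frac{\log M(G)}{\log q}+c\,q\log^2 n.$$
\end{theorem}

Taking $q=\lfloor n/\log^4n\rfloor$ for large $n$ gives
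\begin{equation}\label{eq:upper}
\scr(G)\ \leq\ \Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big)\frac{\log M(G)}{\log n}+O\Big(\frac n{\log^2n}\Big).
\end{equation}

The proof has two parts. We first pass from the given graph to the complete graph, and then generate large vectors there. Both parts rest on the following lemma, in which floors are taken coordinatewise.

\begin{lemma}\label{lem:half}
Let $\xx_1,\ldots,\xx_r\in\A_G^{(k)}$ and $I\subseteq V$. Suppose that a real combination $\sum_p\lambda_p\xx_p$ is integral on $I$ precisely when the $\lambda_p$ all lie in $\ZZ$ or all lie in $\ZZ+\frac12$. Then $\lfloor\frac12\sum_p\xx_p\rfloor\in\A_G^{(k+1)}$.
\end{lemma}

\begin{proof}
The restrictions of the $\xx_p$ to $I$ are linearly independent, since otherwise the admissible $\lambda$ would include a line. So the $\xx_p$ and the $-\ee_j$ with $j\notin I$ are linearly independent. Consider their combinations with coefficients in $[0,1)$. In an integral one, the $\lambda_p$ are all $0$ or all $\frac12$, and they determine the coefficients of the $-\ee_j$. Hence $\yy:=\lfloor\frac12\sum_p\xx_p\rfloor$ is the only nonzero integral combination. If $\yy$ were the sum of two nonzero integer points of the cone, both would have coefficients in $[0,1)$ and so both would equal $\yy$. This is impossible, so $\yy$ is in the Hilbert basis.
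\end{proof}

We refer to this step as {\em halving} the vectors $\xx_1,\ldots,\xx_r$. Call a coordinate a {\em link} between $\xx_p$ and $\xx_{p'}$ if these two have entry $1$ there and the other vectors have entry $0$. Call it a {\em loop} at $\xx_p$ if $\xx_p$ has entry $2$ there and the others have entry $0$. A link imposes the condition $\lambda_p+\lambda_{p'}\in\ZZ$, and a loop imposes $2\lambda_p\in\ZZ$. So Lemma~\ref{lem:half} applies whenever the links and loops form a connected graph on the $r$ vectors that contains a loop or an odd circuit.

Let $F_k$ be the graph on $V$ in which $ij$ is an edge if $\ee_i+\ee_j\in\A_G^{(k)}$, and identify each edge with its vector. Halving the edges of an odd circuit $C$ of $F_k$ gives $\ee(V(C))\in\A_G^{(k+1)}$. The next lemma creates new edges.

\begin{lemma}\label{lem:pair}
\begin{enumerate}
\item Let $\xx\in\A_G^{(k)}$ have $x_a=2$ and all other entries in $\{0,1\}$. If $il$ is an edge of $F_k$ with $x_i=1$ and $x_l=0$, then $ai$ is an edge of $F_{k+1}$.
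\item Let $a,a_1,a_2,a_3,i,j,l$ be distinct vertices such that $aa_1$, $aa_2$, $aa_3$, $ij$ and $il$ are edges of $F_k$. If $\ee(X)\in\A_G^{(k)}$ for a set $X\supseteq\{a,a_1,a_2,a_3,i,j\}$, then $ai$ is an edge of $F_{k+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), halve $\xx$ and $il$. Here $a$ is a loop and $i$ is a link, and the result is $\ee_a+\ee_i$.

For (2), halve $\ee(X),aa_1,aa_2,aa_3,ij$ with $I=\{a,a_1,a_2,a_3,i\}$. If $\ee(X)$ has coefficient $\lambda$, the links $a_1,a_2,a_3,i$ force the other four coefficients to be $-\lambda$ modulo $1$. The coordinate $a$ then gives $\lambda-3\lambda\in\ZZ$, so Lemma~\ref{lem:half} applies. The result is $2\ee_a+\ee(\{a_1,a_2,a_3,i,j\})$, and we apply (1).
\end{proof}

A {\em clique cutset} is a clique, possibly empty, whose deletion leaves a disconnected graph.

\begin{proposition}\label{prop:twelve}
Suppose that $G$ has no clique cutset, is not a circuit, and contains an odd circuit $C$ with at least $73$ vertices. Then $F_{12}$ is the complete graph.
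\end{proposition}

\begin{proof}
Either $C$ has a chord, or $G-V(C)$ has a component. Since there is no clique cutset, such a component has two neighbors on $C$ that are not consecutive. In both cases there is a path $P$ that meets $C$ only in its ends $a$ and $b$, where $a$ and $b$ are not consecutive on $C$. Let $a',a''$ be the neighbors of $a$ on $C$. The longer arc of $C$ between $a$ and $b$ contains a path $z_1z_2\cdots z_{34}$ that avoids $a,b,a',a''$. Recall that $\ee(V(C))\in\A_G^{(1)}$.

\smallskip
{\em Step 1: a vertex $h\in\{a,z_2\}$ is adjacent in $F_4$ to $z_8,\ldots,z_{33}$.} Fix $8\leq p\leq33$, and put $(l,i,j):=(z_{p-1},z_p,z_{p+1})$.

Suppose first that $P$ has odd length. Halve $\ee(V(C))$, the edges of $P$, and the edges $aa',aa'',ij$, with $I=V(P)\cup\{a',a'',i\}$. Let $\lambda$ be the coefficient of $\ee(V(C))$. Modulo $1$, the edges $aa',aa'',ij$ have coefficient $-\lambda$. Starting from $b$, the edges of $P$ have coefficients $-\lambda,\lambda,\ldots,-\lambda$. The coordinate $a$ gives $\lambda-3\lambda\in\ZZ$, so Lemma~\ref{lem:half} applies and
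$$\ee_a+\ee(V(P)\cup\{a',a'',i,j\})\in\A_G^{(2)}.$$
By Lemma~\ref{lem:pair}(1), $ai$ is an edge of $F_3$, and we take $h=a$.

Suppose next that $P$ has even length. Let $T$ be a set of disjoint edges of the path $z_1\cdots z_{34}$. Halve $\ee(V(C))$, the edges of $P$ and the edges of $T$. The links in $V(P)$ form an odd circuit, and each edge of $T$ is linked to $\ee(V(C))$. Hence $\ee(V(P)\cup V(T))\in\A_G^{(2)}$. In particular $\ee(X),\ee(Y)\in\A_G^{(2)}$ for
$$X=V(P)\cup\{z_1,z_2,z_4,z_5,i,j\},\qquad Y=V(P)\cup\{z_2,z_3,z_6,z_7,i,j\}.$$
Now halve $\ee(X),\ee(Y),z_5z_6,z_1z_2,z_2z_3$. The links $a,z_5,z_6$ form a triangle on the first three vectors, and the links $z_1,z_3$ attach the other two. We obtain
$$2\ee_{z_2}+\ee(V(P)\cup\{z_1,z_3,z_5,z_6,i,j\})\in\A_G^{(3)}.$$
By Lemma~\ref{lem:pair}(1), $z_2i$ is an edge of $F_4$, and we take $h=z_2$.

\smallskip
{\em Step 2: the nine vertices of $K:=\{z_9,z_{12},\ldots,z_{33}\}$ form a clique of $F_6$.} Let $z_p,z_{p'}\in K$ be distinct. In $F_4$, the vertex $z_p$ has the neighbors $h,z_{p-1},z_{p+1}$, and $z_{p'}$ has the neighbors $z_{p'-1},z_{p'+1}$. These seven vertices are distinct and lie on $C$, so Lemma~\ref{lem:pair}(2) applies with $X=V(C)$.

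\smallskip
{\em Step 3: every vertex has at least seven neighbors in $K$ in $F_9$.} This is clear for vertices in $K$, so let $i\notin K$. Since $G$ is $2$-connected, there are two paths from $i$ to $K$ that share only $i$ and meet $K$ only in their ends $k_1\neq k_2$. Let $j,l$ be the neighbors of $i$ on these paths, and let $u\in K\setminus\{k_1,k_2\}$. Complete the two paths to an odd circuit of $F_6$ by a path in $K$ with four or five interior vertices, one of which is $u$. The vertex set $X$ of this circuit has $\ee(X)\in\A_G^{(7)}$. Three of the other interior vertices serve as neighbors of $u$ in Lemma~\ref{lem:pair}(2), so $ui$ is an edge of $F_9$.

\smallskip
{\em Step 4: $F_{12}$ is complete.} By Step 3, any two distinct vertices $u,i$ have five common neighbors $u_1,u_2,u_3,j,l\in K$ in $F_9$. The circuit $u\,u_1u_2u_3\,j\,i\,l$ has length seven, so the characteristic vector of its vertex set is in $\A_G^{(10)}$. By Lemma~\ref{lem:pair}(2), $ui$ is an edge of $F_{12}$.
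\end{proof}

We turn to the complete graph $K_m$. Call a vector in $\NN^m$ {\em marked} if at least five of its entries are $1$ and at least fifteen are $0$.

\begin{lemma}\label{lem:marked}
A marked vector $\vv$ lies in $\A_{K_m}^{(k)}$ for $k=2+\lceil\log\|\vv\|_\infty\rceil$.
\end{lemma}

\begin{proof}
Induct on $\mu:=\|\vv\|_\infty$. If $\mu=1$, then $\vv$ is the normal of a clique inequality and appears within two rounds \cite[Corollary 4.12]{BRT}.

For $\mu\geq2$, choose five coordinates where $\vv$ is $1$ and fifteen where it is $0$. We define $\xx_1,\ldots,\xx_5$ as follows. On the five coordinates, they are the edges of a $5$-circuit. On the fifteen coordinates, they are the characteristic vectors of five disjoint triples. On any other coordinate $j$, they divide $2v_j$ into five integers as evenly as possible. Each $\xx_p$ has five ones and fifteen zeros on the twenty chosen coordinates, so it is marked. Its entries are at most $\lceil2\mu/5\rceil\leq\lceil\mu/2\rceil$. The links include a $5$-circuit, and halving the $\xx_p$ gives $\vv$.
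\end{proof}

Lemma~\ref{lem:marked} doubles the entries in each round. The next lemma multiplies them by about $r/2$, for $r$ nearly as large as the number of nonzero coordinates.

\begin{lemma}\label{lem:split}
Let $\vv\in\NN^m$ be primitive with $\|\vv\|_\infty\leq m^m$, and let $r\geq3$ be odd. Let $Q$ be a set of at least $10r\log m$ coordinates on which $\vv$ is positive. For each $j\notin Q$, fix an expression of $v_j$ as an ordered sum of $r$ nonnegative integers. Then $\vv=\uu_1+\cdots+\uu_r$ with $\uu_p\in\NN^m$, such that:
\begin{enumerate}
\item the $j$-th entries of the $\uu_p$ are the prescribed summands if $j\notin Q$, and are within $2$ of $v_j/r$ if $j\in Q$;
\item the vectors $\xx_p:=\uu_p+\uu_{p+1}$, with indices modulo $r$, are primitive;
\item if all the $\xx_p$ lie in $\A_{K_m}^{(k)}$, then $\vv\in\A_{K_m}^{(k+1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the $r\times m$ matrix with rows $\uu_p$. For $j\in Q$, let $\yy_j\in\NN^r$ divide $v_j-1$ as evenly as possible, and let column $j$ be $\yy_j+\ee_{\pi(j)}$. Then (1) holds for any choice of the indices $\pi(j)$. We choose them independently and uniformly, and show that with positive probability the columns generate $\ZZ^r$.

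Let $\FF$ be a field. Let $W\subseteq\FF^r$ be a subspace of codimension $d$ that contains a vector with nonzero coordinate sum. If $\yy_j+\ee_p\in W$ for all $p$ in a nonempty set $S$, then $W$ contains the differences $\ee_p-\ee_{p'}$ for $p,p'\in S$. These span a space of dimension $|S|-1$ on which the coordinate sum vanishes, so $|S|\leq r-d$. Thus a random column lies outside $W$ with probability at least $d/r$, and adjoining it multiplies the expected codimension by at most $1-1/r$. After $\ell:=\lceil4r\log m\rceil$ random columns, the probability of not having all of $\FF^r$ is at most
$$re^{-\ell/r}<m^{-4},$$
where we used $r\leq m$.

Choose disjoint sets $Q_1,Q_2\subseteq Q$, each of size $\ell+1$. Apply the estimate with $\FF=\QQ$ to the columns in $Q_1$, starting from any one of them. It shows that these columns can be fixed so that they have a nonzero $r\times r$ minor $\Delta$. The columns are nonnegative with sums at most $m^m$, so $|\Delta|\leq m^{mr}$. Hence $\Delta$ has at most $mr\log m\leq m^3$ prime divisors.

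For each such prime, some $v_j$ is not divisible by it, because $\vv$ is primitive. Condition on column $j$, and apply the estimate modulo this prime to $\ell$ other columns in $Q_2$. By the union bound, some choice of the columns gives rank $r$ modulo every prime divisor of $\Delta$. The rank is $r$ modulo all other primes as well, so the columns generate $\ZZ^r$.

It follows that a real combination of the $\uu_p$ is integral only if its coefficients are integers. This proves (2). It also shows that $\sum_p\lambda_p\xx_p$ is integral exactly when $\lambda_{p-1}+\lambda_p\in\ZZ$ for all $p$. Since $r$ is odd and $\sum_p\xx_p=2\vv$, Lemma~\ref{lem:half} gives (3).
\end{proof}

It remains to check that facets satisfy the hypotheses of these results.

\begin{lemma}\label{lem:facet}
Let $H$ have $m\geq3$ vertices, and let $\vv$ be a primitive facet normal of $\stab(H)$ with entries $v_1\geq\cdots\geq v_m>0$.
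\begin{enumerate}
\item We have $v_1\leq m^{m/2}$, and $v_1\leq m^{s+1}v_s$ for $1\leq s\leq m$.
\item The graph $H$ has no clique cutset. If $m$ exceeds an absolute constant, then $H$ contains an odd circuit with at least $73$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Differences of vertices of the facet form an $(m-1)\times m$ matrix $Z$, with entries $0,\pm1$, whose kernel is spanned by $\vv$. Hadamard's inequality gives $v_1\leq m^{m/2}$. Let $s\geq2$. The first $s-1$ columns of $Z$ are independent, because no nonzero vector in the kernel vanishes at coordinate $s$. Choose a nonsingular square submatrix $Z'$ of order $s-1$ in these columns. The entries of $Z'(v_1,\ldots,v_{s-1})^T$ have absolute value at most $mv_s$, and the entries of $(Z')^{-1}$ have absolute value at most $m^{(s-1)/2}$. So $v_1\leq m^{(s+3)/2}v_s\leq m^{s+1}v_s$.

(2) Chv\'atal \cite{Chv} showed that the support of a facet of a stable set polytope has no clique cutset. So $H$ is $2$-connected. It is not bipartite, since a facet of a bipartite graph has at most two nonzero coefficients.

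We claim that $H-S$ has at most $2^{|S|}$ components for every $S\subseteq V(H)$. Let $T$ be a stable set on the facet, and let $D$ be a component of $H-S$. Then $T\cap D$ is a heaviest stable set among the vertices of $D$ with no neighbor in $T\cap S$. So $\vv(T\cap D)$ depends only on $T\cap S$. If there were more than $2^{|S|}$ components, the functions $T\mapsto\vv(T\cap D)$ would be linearly dependent. The facet would then satisfy a nontrivial homogeneous linear equation. This is impossible, because its affine hull is a hyperplane that misses the origin.

In a depth-first search tree of $H$, the subtrees below a vertex are distinct components of $H-S$, where $S$ is the path from the root to that vertex. By the claim, a tree of bounded depth has bounded size. Hence the length of a longest path in $H$ tends to infinity with $m$. By a theorem of Dirac on $2$-connected graphs \cite{Dir}, so does the length of a longest circuit $C$.

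If $C$ is even, we use the usual argument to pass to an odd circuit. Color $C$ properly with two colors. There is a path that meets $C$ only in its two ends and whose parity conflicts with this coloring. Indeed, if an odd circuit meets $C$ in at least two vertices, one of its segments is such a path. Otherwise, join an odd circuit to $C$ by two disjoint paths, one possibly trivial, and use its arc of the appropriate parity. This path and the longer arc of $C$ between its ends form an odd circuit of length greater than $|V(C)|/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\vv$ be a primitive facet normal of $\stab(G)$ that is not in $\A_G^{(0)}$. Then $\vv$ is nonnegative, and its support induces a graph $H$ with $3\leq m\leq n$ vertices. Its restriction to $H$ is a facet normal of $\stab(H)$, so it suffices to bound the round in which $\vv$ appears for $H$.

Graphs $H$ of bounded size have bounded SCR, since there are finitely many of them. If $H$ is a circuit, then $\vv$ is the normal of the odd circuit inequality and appears in the first round. So we may assume that $H$ is not a circuit, that $m\geq30\log m+60$, and that $m$ is large enough for Lemma~\ref{lem:facet}(2). By Proposition~\ref{prop:twelve},
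$$\A_{K_m}^{(k)}\subseteq\A_H^{(k+12)}\quad\text{for all }k.$$
We may therefore work in $K_m$.

Order the coordinates as in Lemma~\ref{lem:facet}. Put $r:=2q+1$ and $s:=\lceil10r\log m\rceil+60$, and let $Q$ consist of the first $\min\{s,m\}$ coordinates. If $m\leq s$, or if $m>s$ and $v_s<7$, set $t:=0$. Otherwise let $t$ be the largest integer with $(2/r)^tv_s\geq7$. Since $r/2>q$, we have $t\leq\log M(G)/\log q$.

Apply Lemma~\ref{lem:split} to $\vv$, dividing the coordinates outside $Q$ as evenly as possible. Apply it again to each of the resulting vectors $\xx_p$, and continue for $t$ levels in all. At each level a vector $\yy$ is replaced by primitive vectors $\xx_p\leq\yy$ with $\|\xx_p-(2/r)\yy\|_\infty\leq4$. As $r\geq5$, the vectors at level $i$ differ from $(2/r)^i\vv$ by at most $4/(1-2/r)<7$ in each coordinate. By the choice of $t$, all vectors up to level $t$ are positive on $Q$. So each application of the lemma is justified.

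Let $\yy$ be a vector at level $t$. If $m\leq s$, then $\|\yy\|_\infty\leq m^s$. Otherwise $(2/r)^tv_s<7r/2$, and Lemma~\ref{lem:facet}(1) gives
$$\|\yy\|_\infty\ \leq\ (2/r)^tv_1+7\ \leq\ \tfrac72\,r\,m^{s+1}+7.$$
In both cases $\log\|\yy\|_\infty=O(s\log m)$.

Finally, apply Lemma~\ref{lem:split} to $\yy$ with three summands, after removing three disjoint sets $Q^1,Q^2,Q^3$ of twenty coordinates from $Q$. At least $30\log m$ coordinates of $Q$ remain. On five coordinates $j\in Q^p$, prescribe the entry $y_j-1$ for $\uu_{p+2}$ and the entry $1$ for $\uu_p$. On the other fifteen, prescribe the entry $y_j$ for $\uu_{p+2}$. Then $\xx_p=\yy-\uu_{p+2}$ is marked for $p=1,2,3$. By Lemma~\ref{lem:marked}, $\yy$ appears within $O(s\log m)$ rounds. Hence $\vv$ appears for $H$ within
$$12+t+O(s\log m)\ \leq\ \frac{\log M(G)}{\log q}+O(q\log^2n)$$
rounds.
\end{proof}

\section{The worst case}\label{sec:worst}

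The bounds of the last three sections fit together as follows.

\begin{theorem}\label{thm:worst}
\begin{enumerate}
\item For $k\geq2$ and $k2^k\leq n$, we have $s(n,k)=\Theta(kn/\log n)$, with absolute implied constants. If in addition $k\to\infty$, then $s(n,k)=(1/2+o(1))\,kn/\log n$.
\item We have $s(n)=\big(1/2+O(\log\log n/\log n)\big)n$. In particular, for all sufficiently large $n$, every graph with $n$ vertices has $\scr(G)\leq n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Theorem~\ref{thm:coeff} gives $\log M(n,k)=kn/2+O(n)$. For bounded $k\geq2$, Theorem~\ref{thm:two} gives $\log M(n,k)=\Omega(n)$. So $\log M(n,k)=\Theta(kn)$ throughout the range. Both claims now follow from Observation~\ref{obs:norm} and (\ref{eq:upper}).

(2) For the lower bound, take $k=\lfloor\log n-\log\log n\rfloor$ in Theorem~\ref{thm:coeff} and apply Observation~\ref{obs:norm}. For the upper bound, Lemma~\ref{lem:facet}(1) shows that $M(G)\leq n^{n/2}$, and we apply (\ref{eq:upper}).
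\end{proof}

Part (2) answers the first question in \cite[Problem 5.11]{BRT} for large $n$. The graphs that attain it asymptotically have $N$-rank at most $\log n$, by Observation~\ref{obs:N}. Our upper bound in (1) uses the deleted vertices and not just the $N$-rank, which leaves a logarithmic gap in the following question.

\begin{problem}
Is there a family of graphs of bounded $N$-rank whose SCR is linear in the number of vertices? By Observation~\ref{obs:norm} and (\ref{eq:upper}), this is the same as asking for facet coefficients of size $n^{\Omega(n)}$ at bounded $N$-rank.
\end{problem}

\begin{thebibliography}{99}

\bibitem{AV} N. Alon and V. H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, {\em J. Combin. Theory Ser. A} 79 (1997), 133--160.

\bibitem{AT09} Y. H. Au and L. Tun\c{c}el, On the polyhedral lift-and-project methods and the fractional stable set polytope, {\em Discrete Optim.} 6 (2009), 206--213.

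\bibitem{AT23} Y. H. Au and L. Tun\c{c}el, Stable set polytopes with high lift-and-project ranks for the Lov\'asz--Schrijver SDP operator, arXiv:2303.08971.

\bibitem{BCC} E. Balas, S. Ceria and G. Cornu\'ejols, A lift-and-project cutting plane algorithm for mixed 0-1 programs, {\em Math. Program.} 58 (1993), 295--324.

\bibitem{BRT} T. Bogart, A. Raymond and R. Thomas, Small Chv\'atal rank, arXiv:0705.1027.

\bibitem{Chv} V. Chv\'atal, On certain polytopes associated with graphs, {\em J. Combin. Theory Ser. B} 18 (1975), 138--154.

\bibitem{DP} A. Del Pia, A quadratic upper bound on the Chv\'atal rank of polytopes in the 0/1-cube, arXiv:2609.32210.

\bibitem{Dir} G. A. Dirac, Some theorems on abstract graphs, {\em Proc. London Math. Soc.} (3) 2 (1952), 69--81.

\bibitem{ES} F. Eisenbrand and A. S. Schulz, Bounds on the Chv\'atal rank of polytopes in the 0/1-cube, {\em Combinatorica} 23 (2003), 245--261.

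\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, arXiv:1111.0837.

\bibitem{LL} L. Lipt\'ak and L. Lov\'asz, Facets with fixed defect of the stable set polytope, {\em Math. Program.} 88 (2000), 33--44.

\bibitem{LS} L. Lov\'asz and A. Schrijver, Cones of matrices and set-functions and 0-1 optimization, {\em SIAM J. Optim.} 1 (1991), 166--190.

\bibitem{RS} T. Rothvoss and L. Sanit\`a, 0/1 polytopes with quadratic Chv\'atal rank, arXiv:1204.4753.

\bibitem{Zie} G. M. Ziegler, Lectures on 0/1-polytopes, in {\em Polytopes: Combinatorics and Computation}, DMV Seminar 29, Birkh\"auser, 2000, 1--41.

\end{thebibliography}

\end{document}
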